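# A Rate Barrier at Gaussian Tails for Moment Matching by Polynomial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maity and Sengupta match \(k\) sample moments in a kernel density estimate by passing the data through a polynomial of degree less than \(k\), and they retain the squared error rate \(n^{-4/5}\). We ask whether this exponent can be improved by letting \(k\) grow. We consider compactly supported kernels, polynomially small bandwidths, and positive densities with tails of type \(\exp(-|x|^\alpha)\), \(\alpha\ge1\), whose score is analytic and of polynomial growth in a strip around the real axis. For \(\alpha>2\), with suitable \(k\) and bandwidth, their algorithm converges with probability tending to one, matches the moments exactly, and has integrated squared error \(O_p(n^{-1+\delta})\) for any prescribed \(\delta>0\). For \(\alpha\le2\), if the score has a complex pole, no polynomial of degree at most \(k\) that has positive slope at the origin and matches \(k\) moments exactly can improve the exponent \(4/5\), whatever the value of \(k\). This barrier applies to every finite normal mixture except the normal itself.

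KEY WORDS: Kernel density estimate, Moment matching, Data sharpening, Lower bound, Polynomial approximation

## 1 Introduction

Let \(X_1,\dots,X_n\) be independent observations with density \(f\). We study the perturbed kernel density estimate (KDE)

\[
\hat f(y)=\frac1{nh}\sum_{i=1}^nK\left(\frac{y-\Phi(X_i)}h\right),\tag{1}
\]

where \(K\) is a probability density and the polynomial \(\Phi\) is chosen so that

\[
\int y^j\hat f(y)\,dy=\frac1n\sum_{i=1}^nX_i^j,\qquad 1\le j\le k.\tag{2}
\]

Jones (1991) solved (2) for \(k=2\) with a linear \(\Phi\). For general \(k\), Maity and Sengupta (2005) construct \(\Phi\) as a power series in \(h\) with polynomial coefficients. For fixed \(k\), they show that \(T\) terms leave an error \(o(h^T)\) in (2), and they obtain the usual pointwise mean squared error \(O(n^{-4/5})\). They leave open whether the series converges.

One may hope for a better rate. Efron and Tibshirani (1996) recommend moment matching because it permits a wider window, and each additional constraint in (2) removes one more component of the bias. Their own estimate, with a fixed set of constraints, keeps the rate \(n^{-4/5}\) (Hjort, 2026). On a compact interval, however, exponential families that match a growing number of moments can exploit any degree of smoothness (Barron and Sheu, 1991).

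Moving the data can also give faster rates. Shifting observations along an estimate of the score \(f'/f\) removes the leading bias term; see Samiuddin and El-Sayyad (1990), Choi and Hall (1999) and, for recent work, Epstein, Dwaraknath and Winnicki (2026). Hall and Minnotte (2002) obtain bias of arbitrarily high order, and Doosti and Hall (2016) obtain fast rates by perturbing a KDE towards a high-order estimate. These methods use pilot estimates and do not impose (2). Hall and Presnell (1999) impose moment constraints by reweighting the data instead.

We show that the tails decide whether the constraints (2) can produce such rates. Suppose that \(-\log f(x)\) is of order \(|x|^\alpha\), that the score is analytic near the real axis but has a pole in the complex plane, and that \(h\) is polynomially small. Under the precise conditions of section 2, an estimate that satisfies (2) with \(\deg\Phi\le k\) and improves the exponent \(4/5\) must have

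\[
c(\log n)^{1+1/\alpha}\ \le\ k\ \le\ C\frac{(\log n)^{3/2}}{(\log\log n)^{1/2}}.\tag{3}
\]

Both ends of this window are sharp in order. Whenever \(k\) is of larger order than the left side and of smaller order than the right side, the algorithm of Maity and Sengupta converges and attains any exponent below one, with no pilot estimate. The window is nonempty for large \(n\) exactly when \(\alpha>2\). Thus the best exponent jumps from \(4/5\) to \(1\), and Gaussian tails fall on the slow side.

A related conflict, between polynomial approximation and stability on a set of nodes, underlies the impossibility theorem of Platte, Trefethen and Kuijlaars (2011). We know of no earlier lower bound of the present kind for the error of (1).

Section 2 describes the algorithm and our assumptions. Section 3 states the results and gives examples. All proofs are in the Appendix.

## 2 Method

Throughout, \(K\) is a symmetric Lipschitz probability density that vanishes outside \([-1,1]\), such as the Epanechnikov kernel. Its variance is \(\sigma^2\), and \(K_h=h^{-1}K(\cdot/h)\). Let \(\mathcal E^n\) denote expectation given the data, where \(X\) is drawn from the empirical distribution and \(\epsilon\) independently from \(K\). Then (2) reads

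\[
\mathcal E^n\{\Phi(X)+h\epsilon\}^j=\mathcal E^nX^j,\qquad1\le j\le k.\tag{4}
\]

The *perturbation algorithm* of Maity and Sengupta substitutes

\[
\Phi(x)=x+\sum_{r\ge1}h^r\phi_r(x),\qquad\deg\phi_r\le k-1,\tag{5}
\]

into (4), equates powers of \(h\), and stops at \(r=T\). The coefficient of \(h^r\) expresses \(\mathcal E^n\{\phi_r(X)X^{j-1}\}\), \(1\le j\le k\), in terms of \(\phi_1,\dots,\phi_{r-1}\). This determines \(\phi_r\) when there are at least \(k\) distinct observations. Hence we have the following uniqueness property: *if a solution of (4) with \(\deg(\Phi-x)\le k-1\) is holomorphic in \(h\) and equals \(x\) at \(h=0\), then (5) is its Taylor series.*

Our lower bound concerns a larger class. Call (1) a *polynomial estimate of order \(k\)* if \(\Phi\) is any real polynomial with \(\deg\Phi\le k\) and \(\Phi'(0)>0\). The last condition excludes reflections of the data. Call the estimate *exact* if it satisfies (2). We do not assume that \(\Phi\) is monotone or close to the identity. Error is measured by \(\mathrm{ISE}(\hat f)=\int(\hat f-f)^2\).

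The conditions on the density are stated in terms of its score \(s=f'/f\).

**(F1)** The density is positive on \(\mathbb R\), and \(s\) extends holomorphically, with at most polynomial growth, to a strip \(|\mathrm{Im}\,z|<y_0\).

**(F2)** For some \(\alpha\ge1\) and \(c,C>0\), we have \(c|x|^\alpha\le-xs(x)\le C|x|^\alpha\) for all large \(|x|\).

**(F3)** There are a connected open set \(D\subset\mathbb C\) containing \(\mathbb R\) and a nonreal point \(z_0\in D\) such that \(s\) extends holomorphically to \(D\setminus\{z_0\}\) but not to \(D\).

Condition (F3) is used only for the lower bound. For the upper bound we compare (5) with the following population perturbation, which is a version of the high-order sharpening idea of Hall and Minnotte (2002).

**Lemma 1.** *Assume (F1) and fix \(J\ge1\). There are functions \(u_1,\dots,u_J\), each a polynomial in \(s\) and its derivatives, with the following property. Put \(u(x,t)=\sum_{j\le J}t^ju_j(x)\), and define \(a_{jr}\) for \(r\ge1\) by*

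\[
\frac1{r!}\int\{u(x,h^2)+hz\}^rK(z)\,dz=\sum_{j\ge1}a_{jr}(x)h^{2j}.
\]

*Then \(a_{jr}=0\) for \(r>2j\), and*

\[
\sum_{r=1}^{2j}(-1)^{r-1}(a_{jr}f)^{(r-1)}=0,\qquad1\le j\le J.\tag{6}
\]

In particular, \(u_1=\sigma^2s/2\).

## 3 Results

Write \(L=\log n\). An event holds *with high probability* if its probability tends to one.

### 3.1 Exact Matching and Faster Rates

For fixed \(k\), the convergence question has a short affirmative answer.

**Proposition 1.** *Fix \(k\ge2\), and let \(f\) be any density with \(E|X_1|^{k(k-1)}<\infty\). There is \(h_0>0\) such that almost surely, for all large \(n\) and all \(0<h<h_0\), the series (5) converges and its sum satisfies (2).*

To improve the rate we need convergence when \(k\) grows.

**Theorem 1.** *Assume (F1) and (F2). Let \(h=n^{-\delta}\) with \(0<\delta<1\), and let \(k=k_n=o\{L^{3/2}(\log L)^{-1/2}\}\). Suppose that either*

*(a) \(k/L^{1+1/\alpha}\to\infty\), or*

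*(b) \(s\) is a polynomial and \(k\to\infty\).*

*Then with high probability the series (5) converges, its sum defines an exact polynomial estimate of order \(k\), and \(\max_i|\Phi(X_i)-X_i|\le h^2n^{o(1)}\). Moreover,*

\[
\mathrm{ISE}(\hat f)=O_p(n^{-1+\delta}).
\]

*The same error bound holds if the algorithm is stopped at any fixed \(T\ge4+1/\delta\).*

### 3.2 The Lower Bound

**Theorem 2.** *Assume (F1)–(F3), and fix \(\gamma,\delta>0\). There are \(c,C>0\) such that, with high probability, the following hold simultaneously for all \(k\) and all polynomial estimates of order \(k\) with*

\[
0<h\le n^{-\delta}\qquad\text{and}\qquad\mathrm{ISE}(\hat f)\le n^{-4/5-\gamma}.
\]

*(i) The order satisfies \(k\ge cL^{1+1/\alpha}\).*

*(ii) If the estimate is exact, then \(k\le CL^{3/2}(\log L)^{-1/2}\).*

Because the statement is simultaneous, \(k\), \(\Phi\) and \(h\) may depend on the data and even on \(f\). In particular, it applies to solutions of (4) that the algorithm never finds.

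For (i), we show that a small error forces \(\Phi\) to be monotone over most of the sample. It then forces \(2\{\Phi(x)-x\}/(\sigma^2h^2)\) to approximate the score, to within a negative power of \(n\), on an interval of length of order \(L^{1/\alpha}\). The singularity of the score makes this impossible at low degree. For (ii), we show that moments of high order detect the smoothing of the largest observations.

**Corollary 1.** *Assume (F1)–(F3).*

*(i) Let \(\alpha>2\) and \(0<\delta<1\). With \(h=n^{-\delta}\) and \(k=\lfloor L^{3/2}/\log L\rfloor\), the sum of (5) gives an exact estimate with high probability, and \(\mathrm{ISE}=O_p(n^{-1+\delta})\).*

*(ii) Let \(1\le\alpha\le2\) and \(\gamma,\delta>0\). With high probability, every exact polynomial estimate, of any order and with any \(h\le n^{-\delta}\), has \(\mathrm{ISE}>n^{-4/5-\gamma}\).*

Part (i) is case (a) of Theorem 1. Part (ii) holds because the two bounds in Theorem 2 are incompatible for large \(n\) when \(\alpha\le2\). The exponent in (ii) is sharp, since the ordinary KDE is exact of order one and attains \(n^{-4/5}\).

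### 3.3 Examples

#### 3.3.1 The Normal Density

The score is linear, so case (b) of Theorem 1 gives every exponent below one. Thus (F3) cannot be dropped from Theorem 2.

#### 3.3.2 Normal Mixtures

Let \(f\) be a finite normal mixture that is not normal. It is an entire function of order at most two. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic. Hence \(s\) has a pole, and (F3) holds.

As \(\mathrm{Re}\,z\to+\infty\) in the strip \(|\mathrm{Im}\,z|\le1\), the rightmost component among those of largest variance dominates all the others uniformly. The same holds at \(-\infty\) with the leftmost such component. So \(f\) has finitely many zeros in this strip, none of them real, and \(s(z)\) is asymptotic to a negative multiple of \(z\) there. This gives (F1) and (F2) with \(\alpha=2\).

Corollary 1(ii) therefore applies. In particular, it covers both bimodal mixtures in the simulations of Maity and Sengupta. The barrier belongs to the method, since the sinc kernel estimates these densities at the parametric rate up to a logarithmic factor (Davis, 1977).

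#### 3.3.3 A Family That Crosses the Barrier

The density proportional to \((1+x^2)\exp\{-(4+x^2)^{\alpha/2}\}\) satisfies (F1)–(F3) for every \(\alpha\ge1\), with a pole of the score at \(i\). With exact polynomial estimates and polynomially small bandwidths, the best exponent is \(4/5\) for \(\alpha\le2\), while every exponent below one is attained for \(\alpha>2\).

### 3.4 Conclusions and Other Issues

The results are asymptotic. At \(\alpha=2\), the two ends of (3) differ only by a factor of order \((\log\log n)^{1/2}\), so no abrupt change should be expected at ordinary sample sizes.

The lower bound does not cover bandwidths that decrease more slowly than every power of \(n\), or inexact estimates whose order exceeds the left side of (3). The upper bound is in probability, not in expectation. Densities that vanish on a half-line, such as the chi-squared, fall outside (F1).

## 4 Appendix

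### A.1. Proof of Lemma 1

By the symmetry of \(K\), only even powers of \(h\) occur. Since \(u(x,h^2)+hz\) is divisible by \(h\), we have \(a_{jr}=0\) for \(r>2j\). Also \(a_{j1}=u_j\), while \(a_{jr}\) for \(r\ge2\) is a polynomial in \(u_1,\dots,u_{j-1}\). We may therefore define recursively

\[
u_j=f^{-1}\sum_{r=2}^{2j}(-1)^r(a_{jr}f)^{(r-1)},
\]

which is (6). The identity \(f^{-1}(gf)'=g'+sg\) shows that \(u_j\) is a polynomial in \(s\) and its derivatives. ∎

### A.2. Proof of Proposition 1

Write \(\Phi(x)=x+\sum_{l<k}b_lx^l\), and let \(m\) be the vector of the first \(k(k-1)\) sample moments, with \(m_0=1\). The equations (4) are polynomial in \((b,h,m)\), and they hold at \(b=0\), \(h=0\) for every \(m\). Their Jacobian in \(b\) at that point is \((jm_{j-1+l})_{1\le j\le k,\,0\le l<k}\). It is nonsingular at the population moments, because the Hankel matrix of a density is positive definite.

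The holomorphic implicit function theorem gives a holomorphic solution \(b(h,m)\), with \(b(0,m)=0\), for \(|h|<h_0\) and \(m\) in a neighbourhood of the population moments. By the strong law, \(m\) eventually lies in this neighbourhood. By the uniqueness property of section 2, the Taylor series of this solution is (5). ∎

### A.3. Preliminaries

From now on \(n\) is large. Positive constants \(c,C\) may change between occurrences and depend only on \(f\), \(K\) and the fixed parameters. Thus \(L^C\) denotes a fixed power of \(\log n\). Factors \(n^{o(1)}\) are deterministic.

Let \(F\) be the distribution function, and put

\[
A=L^{1/\alpha},\qquad\tau=\min(F,1-F),\qquad I(p)=\{x:\tau(x)\ge p\}.
\]

For large \(x\), condition (F2) gives \(-s\ge cx^{\alpha-1}\) on \([x,\infty)\) and \(-s\le Cx^{\alpha-1}\) on \([x,x+1]\). Integrating \(f\) over these ranges, and arguing likewise on the left, we obtain

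\[
c(1+|x|)^{\alpha-1}\tau(x)\le f(x)\le C(1+|x|)^{\alpha-1}\tau(x).
\]

Since \(f/\tau=|(\log\tau)'|\), we have the following facts.

**(T1)** For fixed \(\eta>0\) and \(n^{-2}\le p<p'\le n^{-\eta}\), the endpoints of \(I(p)\) and \(I(p')\) have absolute value of exact order \(A\). Corresponding endpoints differ by a distance of exact order \(AL^{-1}\log(p'/p)\).

**(T2)** For \(|x|=O(A)\), we have \(c\tau\le f\le CL\tau\) and \(|s|\le CL\). In this range, \(f\) changes by at most a constant factor over a distance \(1/L\).

By (F1) and Cauchy's estimates, polynomials in \(s\) and its derivatives grow at most polynomially in the strip \(|\mathrm{Im}\,z|\le y_0/2\). In particular, all derivatives of \(f\) are bounded and square integrable on \(\mathbb R\).

Let \(\mathcal P_d\) be the space of complex polynomials of degree at most \(d\). We use four classical results. See Borwein and Erdélyi (1995) for (P1), Trefethen (2013, Theorem 8.2) for (P3), and Ransford (1995) for (P2) and (P4).

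**(P1)** (Markov.) If \(p\in\mathcal P_d\), \(d\ge1\), has maximum modulus \(M\) on an interval of length \(l\), then \(|p'|\le2d^2M/l\) there. Hence \(|p|\ge M/2\) on a subinterval of length \(l/(4d^2)\).

**(P2)** (Bernstein.) If \(p\in\mathcal P_d\) and \(|p|\le M\) on \([-1,1]\), then \(|p(z)|\le M|z+\sqrt{z^2-1}|^d\), taking the branch of larger modulus. This bound is at most \(Me^{d|z|}\) for all \(z\), and at most \(Me^{d\sqrt{2\theta}}\) for real \(z\) with \(|z|\le1+\theta\).

**(P3)** (Bernstein.) A function that is holomorphic and bounded by \(M\) inside the ellipse with foci \(\pm1\) and semi-axis sum \(\rho>1\) can be approximated on \([-1,1]\) from \(\mathcal P_d\) with uniform error at most \(2M\rho^{-d}/(\rho-1)\).

**(P4)** (Two-constants theorem.) Let \(\Omega\) be a bounded domain containing \([-1,1]\) and a compact set \(\mathcal C\). There is \(\omega\in(0,1)\) with the following property. If \(g\) is holomorphic, \(|g|\le M\) on \(\Omega\), and \(|g|\le m\le M\) on \([-1,1]\), then \(|g|\le m^\omega M^{1-\omega}\) on \(\mathcal C\).

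### A.4. Proof of Theorem 1

Put \(I=I(1/(nL))\). This interval contains the whole sample with probability at least \(1-2/L\). Define

\[
\|p\|_n^2=\mathcal E^n|p(X)|^2,\qquad N(p)=\max_I|p|\sqrt f .
\]

**Lemma 2.** *Let \(k=o\{L^{3/2}(\log L)^{-1/2}\}\). With high probability, all \(p\in\mathcal P_k\) satisfy*

\[
N(p')\le L^CN(p),\qquad n^{-o(1)}N(p)\le\|p\|_n\le LN(p).
\]

*Consequently \(\|p'\|_n\le M\|p\|_n\), where \(1\le M=n^{o(1)}\).*

*Proof.* The first inequality follows from (T2) and (P1), applied on subintervals of \(I\) of length \(1/L\).

When the sample lies in \(I\), we have \(\|p\|_n^2\le N(p)^2\mathcal E^n(1_I/f)\). The last factor has mean \(|I|\le CL\), so it is at most \(L^2\) with high probability.

For the remaining inequality, let \(I_0=I(L^7/n)\), and let \(N_0\) be the maximum of \(|p|\sqrt f\) on \(I_0\), attained at \(x_0\). Partition \(I_0\) into cells with lengths between \(L^{-5}\) and \(2L^{-5}\). Each cell has expected count at least \(cL^2\). By Chernoff's bound, with high probability every cell contains at least half its expected count.

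Apply (P1) to a subinterval of \(I_0\) of length \(1/L\) containing \(x_0\). Since \(k\le L^{3/2}\), it contains a whole cell on which \(|p|\ge|p(x_0)|/2\) and \(f\ge cf(x_0)\). Hence \(\|p\|_n^2\ge cL^{-5}N_0^2\).

On \(I_0\) we have \(|p|\le\sqrt n\,N_0\). By (T1), \(I\) extends \(I_0\) by a fraction \(O(L^{-1}\log L)\) of its length. Thus (P2) gives, on \(I\),

\[
|p|\le\sqrt n\,N_0\exp\{Ck(L^{-1}\log L)^{1/2}\}=n^{1/2+o(1)}N_0 .
\]

Since \(f\le L^C/n\) on \(I\setminus I_0\), it follows that \(N(p)\le n^{o(1)}N_0\). ∎

Fix an integer \(J\ge2/\delta\), so that \(h^J\le n^{-2}\), and take \(u\) from Lemma 1.

*Step 1: an ideal estimate.* Let \(\chi\) be a smooth function that equals one on \(I\), vanishes at distance at least one from \(I\), and has each derivative bounded uniformly in \(n\). Put \(Z_i=X_i+\chi(X_i)u(X_i,h^2)\), and let \(\tilde f\) be the KDE of the \(Z_i\) with bandwidth \(h\).

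Each derivative of \(\chi u\) is \(O(h^2L^C)\). So \(x+\chi u\) is a diffeomorphism, and the density \(g\) of \(Z_1\) satisfies \(\|g^{(J)}\|_2\le C\). Also

\[
E\,\mathrm{ISE}(\tilde f)\le(nh)^{-1}\|K\|_2^2+\|K_h*g-f\|_2^2 .
\]

We bound the last term by Plancherel's theorem. Frequencies \(|\xi|>h^{-1/2}\) contribute at most \(Ch^J\), by the bounds on \(g^{(J)}\) and \(f^{(J)}\).

For the other frequencies, put \(q(x)=e^{i\xi x}\). Expand \(q(x+u+hz)\) about \(x\) to order \(2J+1\), and integrate against \(K(z)f(x)\). For \(1\le j\le J\), the coefficient of \(h^{2j}\) is \(\sum_r\int a_{jr}q^{(r)}f\), which vanishes by (6) and integration by parts. Since \(\chi(X_1)\ne1\) has probability at most \(1/n\),

\[
\big|Ee^{i\xi(Z_1+h\epsilon)}-Ee^{i\xi X_1}\big|\le Ch^{2J+2}(1+|\xi|)^{2J+2}+2/n\le C/n
\]

for \(|\xi|\le h^{-1/2}\). The integrated squared bias is therefore \(O(1/n)\), and

\[
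\mathrm{ISE}(\tilde f)=O_p\{(nh)^{-1}\}.\tag{A1}
\]

*Step 2: the moment equations.* There are \(\bar u_j\in\mathcal P_{k-1}\) with \(\max_I|\bar u_j-u_j|\le n^{-2}\). In case (b), take \(\bar u_j=u_j\). In case (a), rescale \(I\) and use (P3) with \(\rho=1+c/A\). The error is at most \(L^Ce^{-ck/A}\), which suffices because \(k/(AL)\to\infty\).

Put \(\bar u(x,t)=\sum_jt^j\bar u_j(x)\). We let \(t\) range over the complex disc \(|t|\le h\), which contains the value of interest, \(t=h^2\), in its interior. For \(\psi,p\in\mathcal P_{k-1}\) and \(q'=p\), define

\[
\Gamma(t,\psi)[p]=\mathcal E^n\Big\{q\big(X+\bar u(X,t)+\psi(X)+\sqrt t\,\epsilon\big)-q(X)\Big\}.
\]

This is linear in \(p\). By the symmetry of \(K\), it is polynomial in \(t\) and in the coefficients of \(\psi\).

Identify \(\Gamma\) with the element of \(\mathcal P_{k-1}\) for which \(\Gamma[p]=\mathcal E^n(\Gamma p)\). Then \(\|\Gamma\|_n\) is its norm as a functional. The equations (4), with bandwidth \(\sqrt t\) and \(\Phi=x+\bar u+\psi\), say that \(\Gamma(t,\psi)=0\).

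*Step 3: the initial residual.* We claim that with high probability

\[
\|\Gamma(t,0)\|_n\le|t|\,n^{-1/2+o(1)}\qquad\text{for all }|t|\le h.\tag{A2}
\]

By Taylor's formula,

\[
\Gamma(t,0)[p]=\sum_{r\ge1}\frac1{r!}\mathcal E^n\{p^{(r-1)}(X)(\bar u+\sqrt t\,\epsilon)^r\}.
\]

On \(I\) we have \(|\bar u+\sqrt t\,\epsilon|\le2|t|^{1/2}\). By Lemma 2, the terms with \(r\ge2J+2\) total at most \(C|t|^{J+1}M^{2J+1}\|p\|_n\). In the other terms, replace \(\bar u\) by \(u\) and discard the powers \(t^j\) with \(j>J\). This costs at most \(L^CM^{2J}(|t|n^{-2}+|t|^{J+1})\|p\|_n\). Thus

\[
\Gamma(t,0)[p]=\sum_{j=1}^Jt^j\sum_{r=1}^{2j}\mathcal E^n(a_{jr}p^{(r-1)})+O(|t|n^{-1}\|p\|_n).\tag{A3}
\]

Let \(e_1,\dots,e_k\) be a real orthonormal basis of \(\mathcal P_{k-1}\) for the measure \(f\,dx\) on \(I\). For each of the finitely many functions \(a=a_{jr}\) in (A3),

\[
E\sum_{l=1}^k\Big\{\mathcal E^n(1_Iae_l)-\int_Iae_lf\Big\}^2\le\frac kn\max_Ia^2\le\frac{L^C}n .
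\]

By the Markov and Cauchy–Schwarz inequalities, with high probability

\[
\Big|\mathcal E^n(ap)-\int_Iapf\Big|\le L^Cn^{-1/2}N(p)\qquad\text{for all }p\in\mathcal P_{k-1}.
\]

We may therefore replace each inner sum in (A3) by \(\sum_r\int_Ia_{jr}p^{(r-1)}f\), at a cost of \(L^Cn^{-1/2}N(p)\).

After integration by parts, (6) leaves only boundary terms. Each is at most \(L^Cf(x)|p^{(i)}(x)|\), where \(x\) is an endpoint of \(I\) and \(i\le2J\). Since \(f(x)\le L^C/n\), this too is at most \(L^Cn^{-1/2}N(p)\). Lemma 2 now gives (A2).

*Step 4: convergence.* Let \(\mathcal B=\{\psi\in\mathcal P_{k-1}:\|\psi\|_n\le(h/n)^{1/2}\}\). For \(\psi\in\mathcal B\), we have \(|\psi(X_i)|\le h^{1/2}\) for every \(i\). So \(|\bar u+\psi+\sqrt t\,\epsilon|\le3h^{1/2}\) on the sample.

The derivative of \(\Gamma(t,\psi)-\psi\) in a direction \(v\) is the functional

\[
p\mapsto\mathcal E^n\big[v(X)\{p(X+\bar u+\psi+\sqrt t\,\epsilon)-p(X)\}\big].
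\]

By Taylor's formula and Lemma 2, its norm is at most \((e^{3M\sqrt h}-1)\|v\|_n\le\|v\|_n/2\). Together with (A2), this shows that \(\psi\mapsto\psi-\Gamma(t,\psi)\) is a contraction of \(\mathcal B\) into itself.

The iterates from zero are polynomials in \(t\) and converge uniformly on \(|t|\le h\). Their limit \(\psi_t\) is therefore holomorphic in \(|t|<h\). It solves \(\Gamma(t,\psi_t)=0\) and satisfies

\[
\|\psi_t\|_n\le2\|\Gamma(t,0)\|_n\le|t|\,n^{-1/2+o(1)}.\tag{A4}
\]

In particular, \(\psi_0=0\). By the uniqueness property of section 2, the series (5) converges at our bandwidth to \(\Phi=x+\bar u(x,h^2)+\psi_{h^2}\). This polynomial is real, because the coefficients in (5) are real, and it satisfies (2).

The displacement bound follows from (A4), since \(\max_i|\psi(X_i)|\le\sqrt n\|\psi\|_n\) and \(|\bar u|\le h^2L^C\) on \(I\). Also \(\Phi'(0)=1+o(1)\), by (P1) for \(\bar u\) and Lemma 2 for \(\psi_{h^2}\).

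*Step 5: the error.* By (A4), \(n^{-1}\sum_i|\Phi(X_i)-Z_i|\le h^2n^{-1/2+o(1)}\). Since \(K\) is Lipschitz and compactly supported,

\[
\|K_h(\cdot-y)-K_h(\cdot-y')\|_2\le Ch^{-3/2}|y-y'|.
\]

Hence \(\|\hat f-\tilde f\|_2\le h^{1/2}n^{-1/2+o(1)}\), and (A1) gives the stated rate.

Finally, \(\|\bar u(\cdot,t)+\psi_t\|_n\le1\) for \(|t|<h\). By Cauchy's estimate, the coefficient of \(t^j\) has norm at most \(h^{-j}\). Stopping (5) at \(T\ge4+1/\delta\) therefore changes \(\Phi\), in the norm \(\|\cdot\|_n\), by at most \(\sum_{j>T/2}h^j\le2h^2n^{-1/2}\). The same error bound follows. ∎

### A.5. Proof of Theorem 2(i)

Put \(\eta=\min(\delta,\gamma/2,1/10)/6\). Since \(L^{1+1/\alpha}\le L^2\), it suffices to consider polynomial estimates with

\[
k\le L^2,\qquad h\le n^{-6\eta},\qquad\|\hat f-f\|_2\le n^{-2/5-6\eta}.\tag{A5}
\]

We first fix an event that does not depend on the estimate. Let \(F_n\) be the empirical distribution function. Let \(W\) be a smooth probability density supported in \([-1,1]\). Put \(b=n^{-1/5}\) and \(f_b(x)=\mathcal E^nW_b(x-X)\). With high probability,

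\[
\sup|F_n-F|\le\frac L{\sqrt n},\qquad\int_{-1}^2|f_b''|\le L,\qquad\int_0^1|f_b-W_b*f|\ge\frac{n^{-2/5}}{2L}.\tag{A6}
\]

The first bound follows from Kolmogorov's theorem. The second follows from \(E|f_b''(x)|\le C+C(nb^5)^{-1/2}\le C\). For the third, \(n^{2/5}(f_b-W_b*f)(x)\) has a nondegenerate normal limit at each \(x\). So the expected measure of the set of \(x\in[0,1]\) where its modulus is below \(1/L\) tends to zero.

The rest of the proof is deterministic, given (A5) and (A6).

*Step 1: \(\Phi\) is bounded.* Let \(G(y)=\int_{\{\Phi\le y\}}f\), and let \(G_n\) be its empirical counterpart. The set \(\{\Phi\le y\}\) is a union of at most \(k+1\) intervals, so \(\sup|G_n-G|\le L^Cn^{-1/2}\).

Choose \(R=CA\) with \(\Pr(|X_1|>R)\le1/n\). Then

\[
\int|\hat f-f|=2\int(f-\hat f)_+\le2\sqrt{2R}\,\|\hat f-f\|_2+2/n .
\]

The distribution function of \(\hat f\) is \(K_h*G_n\). With \(\Delta=n^{-2/5-5\eta}\), we conclude that

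\[
\sup|K_h*G-F|\le\Delta.\tag{A7}
\]

Since \(K\) is supported in \([-1,1]\), it follows that

\[
F(y-h)-\Delta\le G(y)\le F(y+h)+\Delta\qquad\text{for all }y.\tag{A8}
\]

Put \(w=n^{2\eta}\Delta=n^{-2/5-3\eta}\) and \(U=I(w)\). By (A8), the set \(\{|\Phi|>R+1\}\) has \(f\)-probability at most \(3\Delta\). As \(f\ge cw\) on \(U\), its intersection with \(U\) has length at most \(Cn^{-2\eta}\). By (P1), this forces \(|\Phi|\le2(R+1)\) on \(U\), and hence \(|\Phi''|\le L^C\) on \(U\).

*Step 2: \(\Phi\) is increasing on \(U\).* Let \(S=(x_-,x_+)\) be the largest open interval containing zero on which \(\Phi'>0\). Put \(\mu=\max\{F(x_-),1-F(x_+)\}\). We claim that \(\mu<w\).

Suppose that \(\mu=1-F(x_+)\ge w\); the other case is the mirror image. Then \(x_+\in U\), \(\Phi'(x_+)=0\) and \(f(x_+)\ge c\mu\). The point \(y=\Phi(x_+)\) satisfies \(|y|\le CA\) and \(G(y)\ge1-2\mu\). By (A8), \(1-F(y+h)\le3\mu\). By (T2), \(f\le L^C\mu\) within distance \(1/L\) of \(y+h\).

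Let \(\lambda=n^{-\eta}\). The interval \([x_+-\lambda,x_+]\) has probability at least \(c\lambda\mu\), and \(\Phi\) maps it to within \(L^C\lambda^2\) of \(y\). Hence (A8) gives

\[
c\lambda\mu\le L^C\mu(\lambda^2+h)+2\Delta\le L^C\mu n^{-2\eta}.
\]

This is false for large \(n\), which proves the claim. Therefore \(U\subset S\), and

\[
|G(\Phi(x))-F(x)|\le w,\qquad x\in S.\tag{A9}
\]

*Step 3: \(\Phi\) must follow the score.* Put \(v(x)=\Phi(x)-x\) and \(U_1=I(n^{-\eta})\subset U\). For \(x\in U_1\), (A8) and (A9) give

\[
|F(x+v(x))-F(x)|\le C(h+w).
\]

Within distance \(1/L\) of such an \(x\), we have \(f\ge cn^{-\eta}\). It follows first that \(|v(x)|\le1/L\), and then that \(|v(x)|\le Cn^\eta(h+w)\). By (P1), \(v\) and its first three derivatives are bounded on \(U_1\) by \(n^{2\eta}(h+w)=o(1)\).

By (T1), we can choose \(B=cA\) with \([-B-1,B+1]\subset U_1\). Define \(H=F\circ(\Phi|_{U_1})^{-1}\) on \(\Phi(U_1)\). Then \(|G-H|\le w\), the derivative \(H'''\) is bounded by a constant, and

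\[
H''(\Phi(x))=f'(x)+O\{n^{2\eta}(h+w)\}.
\]

For \(|x|\le B\), evaluate (A7) at \(\Phi(x)\) and expand \(H\) to second order. This yields

\[
F(x+v(x))-F(x)=\tfrac12\sigma^2h^2f'(x)+O(w+n^{2\eta}h^3).
\]

It follows that \(|v(x)|\le Cn^\eta(h^2+w)\). The left side equals \(f(x)v(x)+O(v(x)^2)\), and \(v(x)^2\) is absorbed in the error term. Dividing by \(f(x)\ge cn^{-\eta}\), we obtain

\[
\max_{|x|\le B}\big|v(x)-\tfrac12\sigma^2h^2s(x)\big|\le Cn^{-2\eta}(n^{-2/5}+h^2).\tag{A10}
\]

*Step 4: the bandwidth cannot be small.* Suppose that \(h^2<n^{-2/5-\eta}\), so that \(h\le b\). By (A10) and (P1), \(|v|\) and \(|v'|\) are at most \(\kappa=L^Cn^{-2/5-\eta}\) on \([-B,B]\).

The density \(Q=W_b*K_h\) is supported in \([-2b,2b]\) and satisfies \(|Q'|\le Cb^{-2}\). For \(x\in[0,1]\), we compare

\[
(W_b*\hat f)(\Phi(x))=\mathcal E^nQ\{\Phi(x)-\Phi(X)\}\qquad\text{with}\qquad(K_h*f_b)(x)=\mathcal E^nQ(x-X).
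\]

The observations fall into three groups.

- Those in \([-2,2]\) contribute only if \(|X_i-x|\le3b\). Then the two values of \(Q\) differ by at most \(C\kappa/b\). By (A6), the proportion of such observations is at most \(Cb\).
- Those in \(S\setminus[-2,2]\) contribute to neither expression, by monotonicity.
- Those outside \(S\) form a proportion at most \(3w\) and contribute only to the first expression. For each of them, \(\int_0^1Q\{\Phi(x)-\Phi(X_i)\}\,dx\le2\), because \(\Phi'\ge1/2\) on \([0,1]\).

Consequently,

\[
\int_0^1\big|(W_b*\hat f)(\Phi(x))-(K_h*f_b)(x)\big|\,dx\le C(\kappa+w).
\]

In this integral we make three replacements. Replacing \(\hat f\) by \(f\) costs at most \(C\|\hat f-f\|_2\). Replacing \((W_b*f)(\Phi(x))\) by \((W_b*f)(x)\) then costs at most \(C\kappa\). Replacing \(K_h*f_b\) by \(f_b\) costs at most \(h^2\int_{-1}^2|f_b''|\le h^2L\). We obtain

\[
\int_0^1|f_b-W_b*f|\le L^Cn^{-2/5-\eta},
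\]

which contradicts (A6). Hence \(h^2\ge n^{-2/5-\eta}\).

*Step 5: the singularity.* By Step 4 and (A10), the polynomial \(P=2v/(\sigma^2h^2)\in\mathcal P_k\) satisfies \(|P-s|\le Cn^{-\eta}\) on \([-B,B]\). In particular, \(|P|\le L^C\) there. So (P2) gives \(|P(z)|\le L^Ce^{k|z|/B}\) for all complex \(z\).

Let \(\mathcal C\) be a small circle around \(z_0\) whose closed disc lies in \(D\). Choose a bounded domain \(\Omega\) that contains \([-1,1]\cup\mathcal C\) and has closure in \(D\setminus\{z_0\}\). Applying (P4) to \(P-s\) gives

\[
\max_{\mathcal C}|P-s|\le L^Cn^{-\eta\omega}e^{Ck/A}.
\]

The singularity at \(z_0\) is not removable, so \(\oint_{\mathcal C}(z-z_0)^js(z)\,dz\ne0\) for some integer \(j\ge0\). The corresponding integral of \(P\) vanishes. Thus \(\max_{\mathcal C}|P-s|\) is at least a positive constant that does not depend on \(P\). Taking logarithms, we conclude that \(k\ge cAL=cL^{1+1/\alpha}\). ∎

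### A.6. Proof of Theorem 2(ii)

We test (2) on a Chebyshev polynomial multiplied by factors that vanish at the largest observations. This device is familiar from the convergence theory of the Lanczos method (Saad, 1980).

Since \(K\ge0\), we have \(\int\hat f^2\ge\|K\|_2^2/(nh)\). The assumed error bound therefore implies \(h\ge n^{-2}\).

Let \(x_0\) be the left endpoint of \(I=I(1/(nL))\). Define \(x_1<x_2\) by

\[
1-F(x_1)=L^{1/2}/n,\qquad1-F(x_2)=L^{1/4}/n.
\]

With high probability, all of the following hold:

- the sample lies in \(I\);
- some observation exceeds \(x_2\);
- the number \(\nu\) of observations above \(x_1\) is at most \(2L^{1/2}\);
- these \(\nu\) observations are at least \(L^{-3}\) apart.

The first three are binomial estimates. For the last, \(f\) is decreasing beyond \(x_1\), so the expected number of closer pairs is at most

\[
2n^2\{1-F(x_1)\}L^{-3}f(x_1)\le C/L .
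\]

Let \(\ell\) be the increasing affine map of \([x_0,x_1]\) onto \([-1,1]\), and define \(\zeta>0\) by \(\ell(x_2)=\cosh3\zeta\). By (T1), \(\zeta\) is of exact order \((L^{-1}\log L)^{1/2}\). Put \(d=\lceil3L/\zeta\rceil\), and let \(T_d\) be the Chebyshev polynomial of degree \(d\).

Suppose that (2) holds with \(k\ge2(d+\nu)\). Then

\[
\int T_d(\ell)^2\hat f=\mathcal E^nT_d(\ell(X))^2\ge n^{-1}\cosh^2(3d\zeta)>\cosh^2(2d\zeta).
\]

So \(\hat f\) puts positive mass on \(\{|\ell|>\cosh2\zeta\}\). As \(h\le n^{-\delta}\), some centre \(Y=\Phi(X_i)\) therefore satisfies \(|\ell(Y+hz)|\ge\cosh\zeta\) for all \(|z|\le1\).

Now put

\[
\pi(x)=\prod_{X_j>x_1}(x-X_j),\qquad p=T_d(\ell)\,\pi.
\]

The polynomial \(p\) vanishes at the observations above \(x_1\), and \(|T_d(\ell)|\le1\) at all the others. Hence

\[
\mathcal E^np(X)^2\le(CA)^{2\nu}=n^{o(1)}.
\]

All roots of \(\pi\), except possibly one nearest to \(Y\), lie at distance at least \(L^{-3}/4\) from \([Y-h,Y+h]\). For the remaining root \(x^*\), the symmetry of \(K\) gives \(\int(Y+hz-x^*)^2K(z)\,dz\ge\sigma^2h^2\). Keeping only the kernel centred at \(Y\), we find

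\[
\int p^2\hat f\ \ge\ n^{-1}\cosh^2(d\zeta)\,(L^{-3}/4)^{2\nu}\,\sigma^2h^2\ \ge\ n^{1-o(1)}.
\]

Here we used \(e^{2d\zeta}\ge n^6\) and \(h\ge n^{-2}\).

Since \(\deg p^2\le k\), the last two displays contradict (2). Therefore

\[
k<2(d+\nu)\le CL^{3/2}(\log L)^{-1/2}.\qquad∎
\]
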